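# A short proof of Lagrange-type duality for DC programs with aggregated constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harada and Kuroiwa proved a Lagrange-type duality theorem for programs whose objective and finitely many constraints are differences of real-valued convex functions on $\mathbb R^n$. Any subset of the constraints may be aggregated into its maximum, and the constraint qualification is the closedness of certain cones. We give a short proof of this theorem under the same assumptions, including attainment of the dual maximum. The idea is to read each cone as a set of affine functions and to take the multipliers from the coefficients of one of its elements. The only tools are the separation theorem and the existence of subgradients.

**MSC:** 90C26; 49N15

**Keywords:** DC programming; Lagrange duality; closed cone condition; affine minorant

## 1 Introduction

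For a consistent system of real-valued convex inequalities, Lagrange duality is governed by the Farkas-Minkowski property (FM), that is, the closedness of a cone generated by epigraphs of conjugate functions; see [1, 2]. This condition has its roots in the theory of infinite systems of linear inequalities [3, 4].

We are concerned with its use in the DC (difference of convex) programming problem

$$
\begin{aligned}
&\text{minimize } f_0(x)-g_0(x)\\
&\text{subject to } f_i(x)-g_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}\tag{P}
$$

where all $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex. Martínez-Legaz and Volle [5] and Harada and Kuroiwa [6] obtained duality theorems by replacing each $g_i$ with an affine minorant, which splits (P) into convex subproblems. The former work uses a Slater condition and the latter uses FM; see [7] for a later variant. In [8], Harada and Kuroiwa found that the constraint qualification changes when constraints are replaced by their maximum. Their main result, [8, Theorem 4], allows this aggregation for any subset $I$ of the constraints.

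The proof in [8], which is the only one known to us, has three stages. First, the epigraph of the conjugate of $\max_{i\in I}\{f_i+\sum_{j\in I\setminus\{i\}}g_j\}$ is computed. This uses the conjugation rules for sums and maxima, and two convex hull identities proved by induction. Second, the duality theorem of [6], which itself rests on convex duality under FM, is applied to the aggregated problem. Third, Sion's minimax theorem splits the multiplier of the aggregated constraint into individual multipliers.

The aim of this paper is a direct proof. We never form the maximum, so there is no conjugate to compute and no multiplier to split. The cone in the hypothesis is already generated by $m$ families of affine functions, and the upper envelopes of these families are exactly the $m$ functions that carry the multipliers in the dual problem.

The splitting into convex subproblems is taken from [5, 6]. Treating convex inequalities as linear ones is standard in semi-infinite programming [2, 4], and our two lemmas are classical facts underlying duality under FM. Each is proved here in a few lines. Our contribution is the observation that they apply to the cone of [8] as it stands, so that no duality theorem, minimax theorem or conjugate calculus has to be invoked.

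Section 2 fixes the notation and states the separation theorem. Section 3 contains the duality theorem and its proof, and Section 4 is a summary. The two lemmas are proved in the Appendix.

## 2 Notations and preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For a nonempty set $A$, $\operatorname{cone}\operatorname{co}A$ is the set of finite nonnegative combinations of its elements. Sums of sets are Minkowski sums, empty sums are zero, and $\inf\emptyset=+\infty$. The symbol $\max$ denotes a supremum in $[-\infty,+\infty]$ that is attained. For a convex function $f:\mathbb R^n\to\mathbb R$, put

$$
\begin{aligned}
f^*(y)&=\sup_{x\in\mathbb R^n}\{\langle x,y\rangle-f(x)\},\\
\operatorname{epi}f^*&=\{(u,\alpha)\in\mathbb R^n\times\mathbb R\mid f^*(u)\le\alpha\},\\
\partial f(z)&=\{y\in\mathbb R^n\mid f(z)+\langle x-z,y\rangle\le f(x)\ \text{for all }x\in\mathbb R^n\}.
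\end{aligned}
$$

Throughout, *we identify $a=(u,\alpha)\in\mathbb R^n\times\mathbb R$ with the affine function*

$$a(x)=\langle x,u\rangle-\alpha .$$

This identification is linear. Under it, $\{0\}\times[0,+\infty)$ is the set of nonpositive constants, and $\operatorname{epi}f^*$ is the set of affine functions $a\le f$.

If $y\in\partial f(z)$, the supremum defining $f^*(y)$ is attained at $z$, so

$$\langle x,y\rangle-f^*(y)=f(z)+\langle x-z,y\rangle\quad\text{for all }x.\tag{1}$$

A real-valued convex function has a subgradient at every point [9, Theorem 23.4]. Hence

$$f(x)=\max_{a\in\operatorname{epi}f^*}a(x)\quad\text{for all }x.\tag{2}$$

We use the separation theorem in the following two forms.

**Theorem 1** ([9, Section 11])

(i) *If $A,B\subseteq\mathbb R^d$ are nonempty disjoint convex sets, there are $p\ne0$ and $c\in\mathbb R$ with $\langle p,a\rangle\ge c\ge\langle p,b\rangle$ for all $a\in A$, $b\in B$.*

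(ii) *If $K\subseteq\mathbb R^d$ is a nonempty closed convex cone and $b\notin K$, there is $p$ with $\langle p,a\rangle\le0<\langle p,b\rangle$ for all $a\in K$.*

## 3 Main results

Let $S$ be the feasible set of (P), and let $\operatorname{Val}(\mathrm P)=\inf_S(f_0-g_0)$. For $I\subseteq\{1,\dots,m\}$, the notation $i\notin I$ means $i\in\{1,\dots,m\}\setminus I$.

**Theorem 2** (Harada, Kuroiwa, [8, Theorem 4]) *Let $f_i,g_i:\mathbb R^n\to\mathbb R$ $(i=0,\dots,m)$ be convex, let $I\subseteq\{1,\dots,m\}$, and let*

$$\bigcup_{z\in S}\partial g_0(z)\subseteq D_0\subseteq\mathbb R^n,\qquad D=\bigcup_{z\in S}\Bigl(\prod_{i\notin I}\partial g_i(z)\times\sum_{i\in I}\partial g_i(z)\Bigr).$$

*Suppose that, for every $(y_i)_{i=1}^m\in\bigcup_{z\in S}\prod_{i=1}^m\partial g_i(z)$, the cone*

$$K=\operatorname{cone}\operatorname{co}\bigcup_{i=1}^mE_i+\{0\}\times[0,+\infty)$$

*is closed, where*

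$$
E_i=\begin{cases}
\operatorname{epi}f_i^*+\sum_{j\in I\setminus\{i\}}\operatorname{epi}g_j^*-\sum_{j\in I}\bigl(y_j,g_j^*(y_j)\bigr)&\text{if }i\in I,\\[2pt]
\operatorname{epi}f_i^*-\bigl(y_i,g_i^*(y_i)\bigr)&\text{if }i\notin I.
\end{cases}
$$

*Then*

$$\operatorname{Val}(\mathrm P)=\inf_{(y_0,((y_i)_{i\notin I},\hat y))\in D_0\times D}\ \max_{\substack{\hat\lambda,\lambda_i\ge0\\ \sum_{i\in I}\lambda_i=\hat\lambda}}\ \inf_{x\in\mathbb R^n}L(x),\tag{3}$$

*where*

$$
\begin{aligned}
L(x)={}&f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)+\sum_{i\notin I}\lambda_i\bigl(f_i(x)-\langle x,y_i\rangle+g_i^*(y_i)\bigr)\\
&+\sum_{i\in I}\lambda_i\bigl(f_i(x)-g_i(x)\bigr)+\hat\lambda\Bigl(\sum_{j\in I}g_j(x)-\langle x,\hat y\rangle+\Bigl(\sum_{j\in I}g_j\Bigr)^*(\hat y)\Bigr).
\end{aligned}
$$

**Remark 1** The cone $K$ is the set (10) of [8]. The case $I=\{1,\dots,m\}$ is [8, Theorem 3].

The proof uses two lemmas. The first is a case of the classical sandwich theorem. The second is the Farkas lemma for infinite linear systems; cf. [3, 4].

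**Lemma 1** *Let $h:\mathbb R^n\to\mathbb R$ be convex, let $v\in\mathbb R$, and suppose that $h\ge v$ on a nonempty convex set $C$. Then there is an affine function $b$ with $b\le0$ on $C$ and $h+b\ge v$ on $\mathbb R^n$.*

**Lemma 2** *Let $K$ be a closed convex cone of affine functions containing the constant $-1$, and suppose that $C=\{x\mid a(x)\le0\text{ for all }a\in K\}$ is nonempty. Then every affine function $b$ with $b\le0$ on $C$ belongs to $K$.*

Each lemma is one application of Theorem 1, as shown in the Appendix.

*Proof of Theorem 2* If $S=\emptyset$, then $D=\emptyset$ and both sides of (3) are $+\infty$. Otherwise, fix $y_0\in D_0$, $z\in S$ and $y_i\in\partial g_i(z)$ for $i=1,\dots,m$, and put $\hat y=\sum_{i\in I}y_i$. These choices produce exactly the points of $D_0\times D$.

*Step 1: the convex subproblem.* Let $h_0(x)=f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)$. For $i=1,\dots,m$, let $\ell_i$ be the affine function $(y_i,g_i^*(y_i))$, and put

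$$
h_i=\begin{cases}
f_i-g_i+\sum_{j\in I}(g_j-\ell_j)&\text{if }i\in I,\\
f_i-\ell_i&\text{if }i\notin I.
\end{cases}
$$

Define

$$C=\{x\mid h_i(x)\le0,\ i=1,\dots,m\},\qquad v=\inf_Ch_0.$$

By (1), $\ell_j\le g_j$ with equality at $z$. Hence, for $i\ge1$, we have $h_i\ge f_i-g_i$ with equality at $z$, and so

$$z\in C\subseteq S.\tag{4}$$

Applying (2) to each epigraph in the definition of $E_i$ gives

$$h_i(x)=\max_{a\in E_i}a(x),\qquad i=1,\dots,m.\tag{5}$$

Consequently $C=\{x\mid a(x)\le0\text{ for all }a\in K\}$. In particular, $C$ is convex.

Adding the subgradient inequalities shows that $\hat y\in\partial(\sum_{j\in I}g_j)(z)$. By (1), it follows that $\langle x,\hat y\rangle-(\sum_{j\in I}g_j)^*(\hat y)=\sum_{j\in I}\ell_j(x)$. Substituting this and $\hat\lambda=\sum_{i\in I}\lambda_i$ into $L$, we obtain

$$L=h_0+\sum_{i=1}^m\lambda_ih_i ,$$

where $\lambda=(\lambda_1,\dots,\lambda_m)$ ranges over $[0,+\infty)^m$.

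*Step 2: the maximum in (3) exists and equals $v$.* Since $L\le h_0$ on $C$, we have $\inf_xL(x)\le v$ for every $\lambda$. It remains to find one $\lambda$ with $L\ge v$ on $\mathbb R^n$. If $v=-\infty$ or $g_0^*(y_0)=+\infty$, any $\lambda$ will do.

Otherwise $h_0$ is a real-valued convex function and $v$ is finite. Lemma 1 gives an affine function $b$ with $b\le0$ on $C$ and $h_0+b\ge v$ on $\mathbb R^n$. Since $K$ is closed, Lemma 2 gives $b\in K$. Thus $b$ is a finite sum

$$b=\sum_kt_ka_k-c,\qquad t_k\ge0,\quad a_k\in E_{i(k)},\quad c\ge0.$$

Put $\lambda_i=\sum_{k:\,i(k)=i}t_k$. By (5), $a_k\le h_{i(k)}$, and therefore

$$v\le h_0+b\le h_0+\sum_{i=1}^m\lambda_ih_i=L\quad\text{on }\mathbb R^n.$$

*Step 3: the infimum of the values $v$ is $\operatorname{Val}(\mathrm P)$.* The definition of $g_0^*$ gives $h_0\ge f_0-g_0$, so $v\ge\operatorname{Val}(\mathrm P)$ by (4). Conversely, given any $z\in S$, choose $y_i\in\partial g_i(z)$ for all $i=0,\dots,m$. Then $y_0\in D_0$, and (4) and (1) give $v\le h_0(z)=f_0(z)-g_0(z)$. Taking the infimum over $z\in S$ proves (3). □

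**Remark 2** For $I=\emptyset$, the result of [6] recalled as [8, Theorem 2] permits any larger set $D\subseteq\mathbb R^{nm}$. It assumes that $C$ is nonempty and $K$ is closed at each point of $D$ where all $g_i^*(y_i)$ are finite. The same proof covers this statement. Indeed, $\ell_i\le g_i$ holds for any such $y_i$, and for $I=\emptyset$ Steps 1 and 2 need $z$ only to ensure $C\ne\emptyset$. At the remaining points of $D$, the choice $\lambda=(1,\dots,1)$ gives $L\equiv+\infty$, so they do not affect the infimum.

The following example shows how Step 2 produces the multipliers.

**Example 1** Take the problem of [8, Example 1], with $f_0=x_1^2-x_2$, $g_0=0$, $f_1=x_2$, $f_2=-x_2$, $g_1=g_2=|x_1|$ and $I=\{1,2\}$. At $z=(\frac12,\frac12)$, with $y_0=0$, we have $\ell_1=\ell_2=x_1$ and

$$h_1=x_2+|x_1|-2x_1,\qquad h_2=-x_2+|x_1|-2x_1.$$

Thus $C=\{x\mid |x_2|\le x_1\}$ and $v=-\frac14$. The function $b=x_2-x_1$ is nonpositive on $C$, and $h_0+b=x_1^2-x_1\ge-\frac14$. Since $b=x_2+x_1-2x_1\in E_1$, the maximum is attained at $(\lambda_1,\lambda_2)=(1,0)$.

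## 4 Conclusions

We have proved the unified duality theorem of Harada and Kuroiwa for real-valued DC programs on $\mathbb R^n$ under its original closedness assumption. For each convex subproblem with finite value, one separation produces an affine function $b$ certifying that value. A second separation, which is the only place where closedness is used, puts $b$ in the given cone. The coefficients in a conic representation of $b$ then yield the multipliers, in the same way for aggregated and non-aggregated constraints.

## Appendix

*Proof of Lemma 1* The nonempty convex sets $\{(x,t)\mid t>h(x)-v\}$ and $C\times\{0\}$ are disjoint. By Theorem 1(i), there are $(u,s)\ne(0,0)$ and $c\in\mathbb R$ such that

$$\langle x,u\rangle+st\ge c\quad\text{whenever }t>h(x)-v,\qquad\langle x,u\rangle\le c\quad\text{for }x\in C.$$

Letting $t\to+\infty$ shows that $s\ge0$. If $s=0$, then $\langle\cdot,u\rangle\ge c$ on all of $\mathbb R^n$ because $h$ is finite, which forces $u=0$, a contradiction. So we may rescale to $s=1$. Put $b(x)=\langle x,u\rangle-c$. Then $b\le0$ on $C$, and letting $t\downarrow h(x)-v$ gives $h(x)+b(x)\ge v$ for every $x$. □

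*Proof of Lemma 2* Note that $a(x)=\langle(x,-1),a\rangle$ for every affine function $a$. Suppose that $b\notin K$. By Theorem 1(ii), there is $p=(w,-s)\in\mathbb R^n\times\mathbb R$ with

$$\langle p,a\rangle\le0<\langle p,b\rangle\quad\text{for all }a\in K.\tag{6}$$

Taking $a=(0,1)$, the constant $-1$, gives $s\ge0$. Choose $z\in C$. For small $\varepsilon>0$, the vector $p+\varepsilon(z,-1)$ also satisfies (6). Dividing it by $s+\varepsilon>0$, we may assume that $p=(x,-1)$ for some $x$. Now (6) says that $x\in C$ and $b(x)>0$, contradicting $b\le0$ on $C$. □
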